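# A short proof of the Liu–Brown nonexistence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating a functional from i.i.d. observations, near a distribution at which its Hellinger modulus of continuity satisfies $b(\varepsilon)/\varepsilon\to\infty$. Liu and Brown proved that no estimator is locally unbiased there with locally bounded second moment. Under a further irregularity condition on $b$, they proved an asymptotic version at the rate $b(n^{-1/2})$, with the moments replaced by truncated moments. We derive both theorems, at full strength, from one elementary inequality. The simplification lies in the asymptotic theorem: the truncation is absorbed into a weight, and never has to be moved from one centre to another.

*Key words and phrases.* Unbiasedness, singular problems, Hellinger distance, modulus of continuity, truncated moments.

## 1. Introduction

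In regular problems, unbiased estimators of small variance are common. In problems such as estimating a density at a point, useful estimators balance bias against variance. Liu and Brown [7] explained the difference through the Hellinger modulus of continuity. Their nonexistence result has a finite sample form and an asymptotic form, restated below as Theorems 1 and 2.

The finite sample form takes one application of the Cauchy–Schwarz inequality. The asymptotic form is harder, because its hypotheses concern only truncated errors, and truncation does not commute with translation. The proof in [7] therefore estimates the effect of recentring the truncation. It then bounds the error centred for one distribution under the other distribution. It is natural to ask: *can the truncated problem be handled as directly as the untruncated one?*

We show that it can. A truncated error is the error multiplied by a scalar $\lambda\in(0,1]$. Given two distributions with densities $p_0,p_1$, and the corresponding scalars $\lambda_0,\lambda_1$, we integrate the two *untruncated* errors against the single weight
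$$w=\lambda_0\lambda_1\sqrt{p_0p_1}.$$
Both integrals are small by Cauchy–Schwarz, and the two errors differ by a constant. This gives Lemma 1 of Section 5, from which both theorems follow by substitution. All proofs are in that section, and they use no result of [7].

## 2. Singular problems

Let $\mathbf F$ be a family of distributions, and let $T$ be a functional on $\mathbf F$ with values in a normed linear space $\mathbf V$. An estimator $T_n$ is a measurable $\mathbf V$-valued function of $n$ i.i.d. observations from some $F\in\mathbf F$. The Hellinger distance is given by $H^2(F,G)=\int(\sqrt f-\sqrt g)^2\,d\mu$, where $f,g$ are densities with respect to a dominating measure $\mu$. Fix $F_0\in\mathbf F$ and put
$$N(\varepsilon)=\{F\in\mathbf F:H(F,F_0)\le\varepsilon\},\qquad b(\varepsilon)=\sup_{F\in N(\varepsilon)}\|T(F)-T(F_0)\|.\tag{2.1}$$
The definitions below are those of [7]. That paper takes the span of the range of $T$ to be finite dimensional, which we do not need.

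**Definition 2.1 (Singular point).** $F_0$ is *singular* if $b(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

### 2.1. Finite sample property

**Definition 2.2 (Local unbiasedness and informativity).** $T_n$ is *l-unbiased* at $F_0$ if $E_FT_n=T(F)$ throughout some $N(\varepsilon)$, $\varepsilon>0$. It is *l-informative* at $F_0$ if $E_F\|T_n\|^2$ is bounded on some $N(\varepsilon)$, $\varepsilon>0$.

**Theorem 1 (Liu and Brown).** *If $F_0$ is singular, then for every $n$, an estimator $T_n$ that is l-unbiased at $F_0$ fails to be l-informative at $F_0$.*

### 2.2. Asymptotic property

For $0<M\le\infty$, define the truncation
$$l_M(v)=\min\{1,M/\|v\|\}\,v,$$
where the scalar factor is taken to be $1$ at $v=0$. Thus $l_\infty$ is the identity. Given a rate $r_n\in(0,\infty)$, write $W_n(F)=(T_n-T(F))/r_n$.

**Definition 2.3 (Asymptotic unbiasedness and informativity).** The sequence $T_n$ is *l-a-unbiased* at $F_0$ with rate $r_n$ if, for some $t>0$,
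$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in N(t/\sqrt n)}\big\|E_F\,l_M(W_n(F))\big\|=0.\tag{2.2}$$
It is *l-a-informative* at $F_0$ with rate $r_n$ if, for some $t>0$ and $K<\infty$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in N(t/\sqrt n)}E_F\big\|l_M(W_n(F))\big\|^2\le K.\tag{2.3}$$

Both conditions persist when $t$ is decreased, so we may use the same $t$ in both.

**Definition 2.4 (Infinitesimal irregularity).** The modulus $b$ is *irregular infinitesimally* if
$$h(a)=\lim_{n\to\infty}\frac{b(an^{-1/2})}{b(n^{-1/2})}$$
exists and is positive for $a>0$, and if $h(a)\to0$ and $\limsup h(a)/a=\infty$ as $a\downarrow0$.

**Theorem 2 (Liu and Brown).** *If $F_0$ is singular and $b$ is irregular infinitesimally, then no sequence of estimators is both l-a-unbiased and l-a-informative at $F_0$ with rate $r_n=b(n^{-1/2})$.*

We obtain this from a bound that holds for every rate and every modulus.

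**Proposition 1.** *If (2.2) and (2.3) hold, then for $0<a<\min(t,\tfrac12)$,*
$$\limsup_{n\to\infty}\frac{b(an^{-1/2})}{r_n}\le\frac{2\sqrt K\,a}{1-2a}.\tag{2.4}$$

The bound is also useful when the limit $h$ does not exist.

**Corollary 1.** *If (2.2) and (2.3) hold with $r_n=O(b(n^{-1/2}))$, then $b(\varepsilon)=O(\varepsilon^q)$ as $\varepsilon\downarrow0$, for every $q\in(0,1)$.*

## 3. Regular problems

At the rate $n^{-1/2}$, Proposition 1 becomes a bound of Cramér–Rao type.

**Corollary 2.** *If (2.2) and (2.3) hold with $r_n=n^{-1/2}$, then $K\ge L^2/4$, where $L=\liminf_{\varepsilon\downarrow0}b(\varepsilon)/\varepsilon$.*

**Example 1 (Normal mean).** Let $F_\theta=\mathcal N(\theta,1)$, $\theta\in\mathbf R$, and $T(F_\theta)=\theta$. Since $H^2(F_\theta,F_0)=2-2e^{-\theta^2/8}$, we have $b(\varepsilon)\sim2\varepsilon$. Corollary 2 gives $K\ge1$. The sample mean satisfies (2.2) by symmetry, and satisfies (2.3) with $K=1$. Hence the factor $2$ in the numerator of (2.4) cannot be lowered.

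## 4. Discussion

### 4.1. An example of a singular problem

The following problem is covered by Corollary 1 but not by Theorem 2.

**Example 2 (An oscillating modulus).** Let $F_\theta=\mathcal N(\theta,1)$, $\theta\ge0$. Put $T(F_0)=0$ and $T(F_\theta)=2^{\lfloor\log_4\theta\rfloor}$ for $\theta>0$. Then $\sqrt\theta/2\le T(F_\theta)\le\sqrt\theta$, so $b(\varepsilon)$ has exact order $\varepsilon^{1/2}$. At $a=\frac12$, the ratio in Definition 2.4 takes each of the values $1$ and $\frac12$ infinitely often, so $h$ does not exist. Corollary 1 with $q=\frac34$ still shows that (2.2) and (2.3) cannot both hold at the modulus rate.

### 4.2. Relation to other works

The use of the Hellinger modulus to study rates of convergence is due to Donoho and Liu; see [4]. Bounds on a difference of means in terms of Hellinger distance and *untruncated* second moments are classical. Liu and Brown follow Pitman [10, p. 35]. Chen [1] uses such a bound to revisit and quantify their bias–variance phenomenon. Nishiyama [8] gives the sharp bound for prescribed means and variances, and Derumigny and Schmidt-Hieber [2] develop a family of related inequalities.

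Integration of the two errors against $\sqrt{p_0p_1}$ appears in [3, proofs of Lemmas 3.1 and 3.2]. Writing a truncated residual as a weight times the residual is standard in robust estimation [6]. The step added here is to put *both* truncation weights into the same measure. For Theorem 1 there is no truncation, so our argument reduces to a known one. The only gain in that case is that no separate proof is needed.

For Theorem 2, the following steps of the proof in [7] disappear:

1. the comparison of $l_M(x+y)$ with $l_M(x)$;
2. the tail estimate and the recentring of the truncated mean, leading to their (5.4);
3. the bound on the second moment of one truncated error under the other distribution;
4. the choice of extremal distributions and the use of $h(a)\to0$.

No compactness argument or limit distribution takes their place.

The closest later work on the asymptotic question that we know of is by Pfanzagl [9], who gives asymptotic lower bounds of Cramér–Rao type for estimators of functionals. We rely on the account in [2] for [9], and on the abstract for [1]. Our step-by-step comparison is therefore with [7] only, and we claim no priority for the statements of Proposition 1 and its corollaries.

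Doss and Sethuraman [5] showed, under their assumptions on the model, that when no unbiased estimator exists, driving the bias to zero drives the variance to infinity. The counterpart for singular points in [7] also follows from Lemma 1.

**Theorem 3 (Liu and Brown).** *Let $F_0$ be singular and let $n$ be fixed. Suppose that the estimators $T_n^m$ satisfy $\|E_FT_n^m-T(F)\|\to0$ as $m\to\infty$, for each $F$ in a Hellinger neighbourhood of $F_0$. Then $\sup_{F\in N(\varepsilon)}E_F\|T_n^m\|^2\to\infty$ for every $\varepsilon>0$.*

## 5. Proofs

**Lemma 1.** *Let $P_0,P_1$ be probability measures on the same space, with expectations $E_0,E_1$. Let $S$ be a $\mathbf V$-valued statistic, let $\theta_0,\theta_1\in\mathbf V$, and let $0<M\le\infty$. Put $U_i=l_M(S-\theta_i)$. Suppose that $\beta,\sigma,\delta\in[0,\infty)$ satisfy*
$$\|E_iU_i\|\le\beta,\qquad E_i\|U_i\|^2\le\sigma^2\quad(i=0,1),\qquad H(P_0,P_1)+\sigma/M\le\delta.$$
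*Then*
$$(1-2\delta)\,\|\theta_1-\theta_0\|\le2(\beta+\sigma\delta).\tag{5.1}$$

*Proof.* Let $p_i$ be the density of $P_i$ with respect to $\mu=P_0+P_1$. Integrals and $L^2$ norms are taken with respect to $\mu$. Write $U_i=\lambda_i(S-\theta_i)$, where $\lambda_i=\min\{1,M/\|S-\theta_i\|\}$, and put $w=\lambda_0\lambda_1\sqrt{p_0p_1}$.

At each point either $\lambda_i=1$ or $\|U_i\|=M$. Hence $0\le1-\lambda_i\le\|U_i\|/M$, and $D=\lambda_1\sqrt{p_1}-\sqrt{p_0}$ satisfies
$$\|D\|_2\le\|\sqrt{p_1}-\sqrt{p_0}\|_2+\|(1-\lambda_1)\sqrt{p_1}\|_2\le H(P_0,P_1)+\sigma/M\le\delta.$$
Since $w=\lambda_0p_0+\lambda_0\sqrt{p_0}\,D$, the Cauchy–Schwarz inequality gives
$$\int w=E_0\lambda_0+\int\lambda_0\sqrt{p_0}\,D\ \ge\ 1-\frac\sigma M-\delta\ \ge\ 1-2\delta,$$
$$\Big\|\int(S-\theta_0)\,w\Big\|=\Big\|E_0U_0+\int U_0\sqrt{p_0}\,D\Big\|\le\beta+\sigma\delta.$$
The weight $w$ is symmetric in the two indices, so the last bound also holds for $\int(S-\theta_1)w$. The difference of these two integrals is $(\theta_1-\theta_0)\int w$, and (5.1) follows. $\square$

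**Note.** In infinite dimensions we read vector integrals as Bochner integrals in the completion of $\mathbf V$. If weak expectations are preferred, apply to each vector integrand a linear functional $\varphi$ of norm one with $\varphi(\theta_1-\theta_0)=\|\theta_1-\theta_0\|$. The proof is otherwise unchanged.

We always apply the lemma to the product measures $P_0=F_0^{(n)}$ and $P_1=F^{(n)}$. The affinity $\int\sqrt{fg}=1-H^2/2$ is multiplicative over products. Bernoulli's inequality therefore gives the familiar bound
$$H^2(F_0^{(n)},F^{(n)})=2-2\big(1-\tfrac12H^2(F_0,F)\big)^n\le nH^2(F_0,F).\tag{5.2}$$

**Proof of Theorem 1.** Suppose that $E_FT_n=T(F)$ and $E_F\|T_n\|^2\le C^2$ on $N(\varepsilon_0)$. On this set $\|T(F)\|\le C$, and so $E_F\|T_n-T(F)\|^2\le4C^2$. Let $\varepsilon\le\min\{\varepsilon_0,1/(4\sqrt n)\}$ and $F\in N(\varepsilon)$. Apply Lemma 1 to $S=T_n$, $\theta_0=T(F_0)$ and $\theta_1=T(F)$, with
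$$M=\infty,\qquad\beta=0,\qquad\sigma=2C,\qquad\delta=\sqrt n\,\varepsilon.$$
Taking the supremum over $F$ gives $b(\varepsilon)\le8C\sqrt n\,\varepsilon$. Thus $F_0$ is not singular. $\square$

**Proof of Proposition 1 and Theorem 2.** Take any $\beta>0$, $\sigma>\sqrt K$ and $\delta\in(a,\frac12)$. By (2.2) and (2.3), we can fix a finite $M\ge\sigma/(\delta-a)$ such that, for all large $n$ and all $F\in N(a/\sqrt n)$,
$$\|E_F\,l_M(W_n(F))\|\le\beta,\qquad E_F\|l_M(W_n(F))\|^2\le\sigma^2.$$
By (5.2), Lemma 1 applies to $S=T_n/r_n$, $\theta_0=T(F_0)/r_n$ and $\theta_1=T(F)/r_n$. Taking the supremum over $F$ gives, for all large $n$,
$$\frac{b(an^{-1/2})}{r_n}\le\frac{2(\beta+\sigma\delta)}{1-2\delta}.$$
Since $\beta,\sigma,\delta$ may be taken arbitrarily close to $0,\sqrt K,a$, this proves (2.4).

For $r_n=b(n^{-1/2})$, (2.4) gives $\limsup_{a\downarrow0}h(a)/a\le2\sqrt K<\infty$. This contradicts infinitesimal irregularity and proves Theorem 2. $\square$

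**Proof of Corollary 1.** By (2.4), $b$ is finite near $0$. Take $a=1/k$ in (2.4), where $k>\max(4,1/t)$ is an integer. Since $r_n=O(b(n^{-1/2}))$, there is a constant $C$, independent of $k$, such that
$$b(k^{-1}n^{-1/2})\le(C/k)\,b(n^{-1/2})<\infty\qquad\text{for all }n\ge n_0(k).$$
Given $q\in(0,1)$, fix $k$ so large that $C/k\le k^{-q}$, and put $\varepsilon_j=(k^{2j}n_0(k))^{-1/2}$. Then $b(\varepsilon_{j+1})\le k^{-q}b(\varepsilon_j)$, and so $b(\varepsilon_j)\le b(\varepsilon_0)(\varepsilon_j/\varepsilon_0)^q$. For $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, monotonicity of $b$ gives $b(\varepsilon)\le b(\varepsilon_0)(k\varepsilon/\varepsilon_0)^q$. $\square$

**Proof of Corollary 2.** When $r_n=n^{-1/2}$, the left side of (2.4) is at least $aL$. Divide by $a$ and let $a\downarrow0$ to obtain $L\le2\sqrt K$. $\square$

**Proof of Theorem 3.** If the conclusion fails, then along a subsequence $E_F\|T_n^m\|^2\le C^2$ on some $N(\varepsilon_0)$. Decrease $\varepsilon_0$ so that the biases also tend to zero on $N(\varepsilon_0)$. On this set, letting $m\to\infty$ shows that $\|T(F)\|\le C$. Hence $E_F\|T_n^m-T(F)\|^2\le4C^2$ along the subsequence.

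Let $\varepsilon\le\min\{\varepsilon_0,1/(4\sqrt n)\}$ and fix $F\in N(\varepsilon)$. Let $\beta_m$ be the larger of the norms of the biases of $T_n^m$ at $F_0$ and at $F$. Lemma 1, with $M=\infty$, $\sigma=2C$ and $\delta=\sqrt n\,\varepsilon$, gives
$$\|T(F)-T(F_0)\|\le4\beta_m+8C\sqrt n\,\varepsilon.$$
Let $m\to\infty$ along the subsequence, and then take the supremum over $F$. We obtain $b(\varepsilon)\le8C\sqrt n\,\varepsilon$, so $F_0$ is not singular. $\square$
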